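# Detecting Regularity of Functions of Unknown Amplitude: Optimal Exponents With and Without Adaption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a $k$-fold Wiener process multiplied by an unknown positive constant, the amplitude. Here $0\le k\le r$, and $r\ge1$ is fixed. We want to find $k$ from a fixed number $n$ of exact values of $f$, taken at points of $[h,1]$ that are at least $h$ apart. We prove that, as $n\to\infty$ and $nh\to0$, the minimal probability of failure for the worst $k$ and the worst amplitude is $(nh)^{(1/4+o(1))n}$ for nonadaptive points and $(nh)^{(1/3+o(1))n}$ for adaptive points. If $h$ is of order $1/n$, this probability is at least $c^n$ for some $c>0$. Thus the super exponential rate obtained by Gao and Wasilkowski for equally spaced points depends on knowing the amplitude. Without that knowledge it can be recovered by sampling on two scales, and adaption then improves the exponent by exactly the factor $4/3$.

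## 1 Introduction

How reliably can the number of derivatives of a function be read from $n$ of its values? Gao and Wasilkowski [4] studied this question for a function drawn from one of the $k$-fold Wiener measures $w_0,\dots,w_r$. Their algorithm compares forward differences on an equally spaced grid with fixed thresholds. They bound its probability of failure by $O((n^{-1}\ln n)^{(n-r)/4})$. They also note, in their Remark 2, that the problem is trivial if points may be arbitrarily close. The distance between the points must therefore be treated as a second resource.

Fixed thresholds use the fact that the size of $f$ is known. Yet $f$ and $\sigma f$ have the same regularity, and one would like the answer not to depend on the units in which $f$ is measured. We therefore let the amplitude $\sigma>0$ be unknown. We allow any $n$ points of $[h,1]$ that are at least $h$ apart, and ask for the smallest probability of failure that can be guaranteed for all degrees and amplitudes. For fixed $r\ge 1$ and $n\to\infty$, our results are as follows.

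| Amplitude | Points | Range of $h$ | Minimal probability of failure |
|---|---|---|---|
| unknown | adaptive or not | $nh$ bounded away from $0$ | at least $c^n$ |
| unknown | nonadaptive | $nh\to0$ | $(nh)^{(1/4+o(1))n}$ |
| unknown | adaptive | $nh\to0$ | $(nh)^{(1/3+o(1))n}$ |
| known | adaptive or not | $nh\le1$ | $h^{(1+o(1))n}$ |

The main result consists of the second and third lines. The lower bounds cover all admissible choices of points, including randomized ones. The last line is a by-product, included for comparison. It shows that in the original model the exponent of [4] can be multiplied by four, and by no more.

The reason why adaption helps is simple. Our algorithms compare differences on a fine grid with differences on a coarse grid. They overestimate the degree when the fine differences happen to be too small, and underestimate it when the coarse ones are. A nonadaptive algorithm must divide its values between the two grids in advance. An adaptive one can see which mistake is threatening, although later values may change that assessment. This leads to a game against the data, which we solve explicitly. Its value is $1/3$ for every $r\ge1$.

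Comparing differences on two scales is a standard way to estimate smoothness; see Istas and Lang [6] and Kent and Wood [7]. Stein [10, Ch. 6] observed that a few closely spaced points can greatly improve such estimates. Apart from [4], the closest work is that of Blanke and Vial [2]. They prove exponential upper bounds on the probability of misjudging the number of derivatives, for a broad class of Gaussian processes observed at regular nonadaptive designs. We know of no earlier matching lower bounds that range over all designs.

For Gaussian measures and fixed cardinality, adaption does not help for linear problems [11], but it does help in the presence of singularities [13]. Our functions have no isolated singularities to locate. In statistics, adaption does not improve the error exponent for two simple hypotheses with memoryless observations [5], while it can for composite ones [1]. Limits on adaption with a fixed budget and two Bernoulli arms are proved in [3, 12]. The idea of describing an adaptive error exponent by a game against the data appears in Komiyama, Tsuchiya and Honda [8]. What is new here is the game for regularity detection, its solution, and the reduction of arbitrary adaptive points to it.

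We determine the exponents, but not the lower order factors, which Theorem 1 only bounds. We do not consider information of varying cardinality or piecewise regular functions.

## 2 Problem formulation and basic definitions

Let $B$ be a Brownian motion and put
$$W_k(z)=\int_0^z\frac{(z-s)^k}{k!}\,dB(s),\qquad z\in[0,1].$$
For $0\le k\le r$ and $\sigma>0$, let $w_{k,\sigma}$ be the distribution of $\sigma W_k$. Then $w_{k,1}$ is the $k$-fold Wiener measure. The degree $\deg(f)=\max\{j\le r:f\in C^j\}$ equals $k$ for $w_{k,\sigma}$-almost all $f$.

Let $h>0$ and
$$\delta=nh\le1.$$
An algorithm $\psi$ evaluates $f$ at points $z_1,\dots,z_n\in[h,1]$ with $|z_i-z_j|\ge h$ for $i\ne j$, and returns an element of $\{0,\dots,r\}$. The point $z_i$ is a Borel function of $f(z_1),\dots,f(z_{i-1})$, and the output is a Borel function of all $n$ values. The algorithm is *nonadaptive* if the points do not depend on $f$. Its error is
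$$E(\psi)=\max_{0\le k\le r}\ \sup_{\sigma>0}\ w_{k,\sigma}(\psi\ne k).$$

We write $E^{\rm ada}(n,h)$ and $E^{\rm non}(n,h)$ for the infimum of $E(\psi)$ over all algorithms and over nonadaptive algorithms, respectively. We write $E^{\rm known}(n,h)$ for the infimum over all algorithms when only $\sigma=1$ is considered. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line.

We shall use the following standard description of the data; see [11]. The reproducing kernel Hilbert space of $W_l$ consists of the functions $g$ with $g(0)=\dots=g^{(l)}(0)=0$, absolutely continuous $g^{(l)}$, and finite norm $\|g\|_l=\|g^{(l+1)}\|_{L_2}$. Under $w_{l,\sigma}$, the vector $v=(f(z_1),\dots,f(z_n))$ has density
$$\varphi_{l,\sigma}(v)=\exp\Big(-\frac{Q_l(v)}{2\sigma^2}\Big)\prod_{i=1}^n\frac1{\sqrt{2\pi}\,\sigma s_{l,i}}.\tag{1}$$
Here $z_1,\dots,z_n$ are the points that the algorithm selects when it sees $v$. For these points, regarded as fixed, $s_{l,i}^2$ is the conditional variance of $W_l(z_i)$ given $W_l(z_1),\dots,W_l(z_{i-1})$, and
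$$Q_l(v)=\min\{\|g\|_l^2: g(z_i)=v_i,\ 1\le i\le n\}.$$

**Remark 1** Call an algorithm scale invariant if it selects the same points and output for $f$ and $\sigma f$. Its probabilities of failure do not depend on $\sigma$. Our algorithms for unknown amplitude have this property. Hence our results also describe the best scale invariant algorithms for the original measure $\sum_k\alpha_kw_{k,1}$ of [4], whenever two consecutive weights $\alpha_k$ are positive.

**Remark 2** Our algorithms use only differences of order $r+1$. They are unaffected by adding a polynomial of degree at most $r$ to $f$. In particular, they do not exploit the vanishing of $f$ at zero.

## 3 Algorithms

Assume that $n\ge2r+5$ and $\delta\le1/6$. Put
$$H=\frac1{2n},\qquad \Lambda=\ln\frac Hh=\ln\frac1{2\delta}>1 .$$
The fine grid is $\{ih:1\le i\le n\}$ and the coarse grid is $\{\frac12+iH:1\le i\le n\}$. The forward differences of order $r+1$ on these grids are
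$$Z_i=\Delta_h^{r+1}f(ih),\qquad Z_i'=\Delta_H^{r+1}f(\tfrac12+iH).$$
Let $U_p$ and $U'_q$ be the Euclidean norms of $(Z_1,\dots,Z_p)$ and $(Z'_1,\dots,Z'_q)$. They are positive almost surely, and computing both takes $p+q+2r+2$ values. Our running estimate of the degree is
$$T(p,q)=\frac1\Lambda\ln\frac{U'_q}{U_p}-\frac12 .$$
An output outside $\{0,\dots,r\}$ is replaced by the nearest element of this set. Unused evaluations are spent on other grid points and ignored.

**The nonadaptive algorithm** $\psi^{\rm non}$ takes $p=q=\lfloor n/2\rfloor-r-1$ and returns an integer nearest to $T(p,q)$.

The adaptive algorithm records its allocation as a point of the triangle $x,y\ge0$, $x+y\le1$. The coordinates $x$ and $y$ are the fractions of the budget given so far to the fine and the coarse grid. Write
$$m=x+y,\qquad \tau(x,y)=\frac{1+y^2-x^2}2 .$$
Given a real $t$ and a starting point $(x_0,y_0)$, set $\omega=t-\lfloor t-\tau(x_0,y_0)\rfloor-1$ and consider the curve
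$$y-x=\frac{2\omega m}{1+m^2}.\tag{2}$$
The *route for $t$ from* $(x_0,y_0)$ is defined as follows. If the left side of (2) is larger than the right side, increase $x$ until equality holds. If it is smaller, increase $y$ until equality holds. Then follow (2) with increasing $m$. In all cases, stop as soon as $m=1$. Lemma 3 shows that $x$ and $y$ never decrease along a route.

**The adaptive algorithm** $\psi^{\rm ada}$ sets $N=n-2r-4$ and starts with $(x,y)=(0,0)$, $p=q=1$, $t=T(1,1)$. It repeats the following steps.

1. Move along the route for $t$ from the current point until $Nx=p$, or $Ny=q$, or $x+y=1$.
2. If $Nx=p$, take the next fine value and increase $p$ by one. If $Ny=q$, take the next coarse value and increase $q$ by one. Put $t=T(p,q)$.
3. If $x+y=1$, return $\lfloor t+x\rfloor$.

After each pass we have $p=\lfloor Nx\rfloor+1$ and $q=\lfloor Ny\rfloor+1$. Thus $p+q\le N+2$, the algorithm terminates, and it uses at most $n$ values.

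## 4 Estimating $E(\psi)$

### 4.1 Upper bounds

**Proposition 1** *For $n\ge2r+5$ and $\delta\le1/6$,*
$$E(\psi^{\rm non})\le C^n\delta^{(n-2r-3)/4},\qquad E(\psi^{\rm ada})\le\big(C\ln(1/\delta)\big)^n\,\delta^{(n-2r-4)/3}.$$

The proof rests on three lemmas. Fix $k$ and $\sigma$, let $f=\sigma W_k$, and write
$$Z_i=\sigma h^{k+1/2}\zeta_i,\qquad Z'_i=\sigma H^{k+1/2}\zeta'_i .$$
Let $R_p$ and $R'_q$ be the norms of $(\zeta_1,\dots,\zeta_p)$ and $(\zeta'_1,\dots,\zeta'_q)$. Then
$$T(p,q)=k+\frac1\Lambda\ln\frac{R'_q}{R_p}.\tag{3}$$

**Lemma 1** *There is a number $\Gamma$, depending only on $r$, such that the density of $(\zeta_1,\dots,\zeta_p,\zeta'_1,\dots,\zeta'_q)$ is at most $C^{p+q}$ times the density of $\mathcal N(0,\Gamma I)$. For $q=0$ this holds for all $\delta\le1$.*

**Proof:** Put
$$\kappa(s)=\sum_{j=0}^{r+1}(-1)^{r+1-j}\binom{r+1}j\frac{(j-s)_+^k}{k!}.$$
Since $k\le r$, this function vanishes outside $[0,r+1]$. On $(r,r+1)$ it equals $(r+1-s)^k/k!$. By Brownian scaling, each of the sequences $(\zeta_i)$ and $(\zeta'_i)$ is distributed as $\big(\int\kappa(s-i)\,dB(s)\big)_i$. The two sequences are independent, because they depend on increments of $B$ over disjoint intervals.

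The covariance matrix is banded with bounded entries, so its norm is at most some $\Gamma$. In the $i$th integral, the contribution of $(i+r,i+r+1)$ is independent of all earlier integrals and of the rest of the $i$th one. Its variance is $1/((2k+1)k!^2)$. Hence the determinant, being the product of the successive conditional variances, is at least $c^{p+q}$. These two bounds give the claim. □

Consider an event that is invariant under multiplication of all $\zeta_i,\zeta'_i$ by a common positive number. By Lemma 1, its probability is at most $C^{p+q}$ times its probability for independent standard normal variables. We apply this to events defined by
$$M_{p,q}=\max\Big\{p\ln\frac{R'_q}{R_p},\ q\ln\frac{R_p}{R'_q}\Big\},\qquad
S_{p,q}=M_{p,q}+\sum_{i=1}^{p-1}i\ln\frac{R_{i+1}}{R_i}+\sum_{i=1}^{q-1}i\ln\frac{R'_{i+1}}{R'_i}.$$

**Lemma 2** *Suppose that all $\zeta_i,\zeta'_i$ are independent and standard normal. Then, for $s\ge0$ and $0<\theta<1$,*
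$$\mathbb P(M_{p,q}\ge s)\le2^{1+(p+q)/2}e^{-s},\qquad \mathbb E\,e^{\theta S_{p,q}}\le\frac{2^{1+(p+q)/2}}{(1-\theta)^{p+q-1}}.$$

**Proof:** For $\varepsilon>0$,
$$\mathbb P(R_p\le\varepsilon R'_q)\le\mathbb E\exp\frac{(R'_q)^2-R_p^2/\varepsilon^2}4=2^{q/2}\Big(1+\frac1{2\varepsilon^2}\Big)^{-p/2}\le2^{(p+q)/2}\varepsilon^p .$$
Taking $\varepsilon=e^{-s/p}$ and using symmetry gives the first bound.

The ratios $(R_i/R_{i+1})^2$, $i<p$, are independent of one another and of $R_p$, and have the distributions ${\rm Beta}(i/2,1/2)$. This distribution is stochastically larger than ${\rm Beta}(i/2,1)$, because the ratio of the two densities is increasing. Therefore
$$\mathbb P\big(i\ln(R_{i+1}/R_i)\ge s\big)\le e^{-s}.$$
The same holds for the primed variables, so the $p+q-1$ nonnegative terms of $S_{p,q}$ are independent. Finally, if $X\ge0$ and $\mathbb P(X\ge s)\le Ae^{-s}$ with $A\ge1$, then $\mathbb Ee^{\theta X}\le A/(1-\theta)$. □

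The third lemma is the solution of the game. For $(x,y)$ in the triangle and real $t$, define
$$V(x,y,t)=\frac{1-x^3-y^3}3+\min\{xd,\ y(1-d)\},$$
where $d$ is the fractional part of $t-\tau(x,y)$. Note that $V(0,0,t)=1/3$.

**Lemma 3**

(a) *For $s\ge0$, we have $V(x,y,t-s)\ge V(x,y,t)-xs$ and $V(x,y,t+s)\ge V(x,y,t)-ys$.*

(b) *If $x+y=1$ and $j=\lfloor t+x\rfloor$, then $V(x,y,t)=\min\{x(t-j+1),\ y(j+1-t)\}$.*

(c) *Along every route for $t$, the quantities $x$, $y$ and $V(x,y,t)$ are nondecreasing.*

**Proof:** As a function of $t$, $V$ is continuous and piecewise linear with slopes $x$ and $-y$. This gives (a).

If $x+y=1$, then $\tau=y$, $d=t+x-j$, and $(1-x^3-y^3)/3=xy$. This gives (b).

To prove (c), put $V_0=(1-x^3-y^3)/3$ and
$$D=\omega+1-\tau(x,y)=\omega+\frac{1+x^2-y^2}2 .$$
At the starting point $D=d\in[0,1)$. As long as $D\in[0,1]$, we have $V=V_0+\min\{xD,y(1-D)\}$. The difference between the two terms in this minimum is
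$$G=mD-y=\omega m-\frac{(1+m^2)(y-x)}2,$$
so (2) is the curve $G=0$.

While $G<0$, the route increases $x$. Then $D$ increases and $mD<y$, so $D$ stays in $[0,1]$. Here $V=V_0+xD$ and $\partial V/\partial x=D\ge0$.

While $G>0$, the route increases $y$. Then $D$ decreases and $mD>y$, so again $D$ stays in $[0,1]$. Here $V=V_0+y(1-D)$ and $\partial V/\partial y=1-D\ge0$.

At the first point of the route that lies on (2), we have
$$2|\omega|\le1+m^2.\tag{4}$$
For $m>0$ this follows from $|y-x|\le m$. For $m=0$ it follows from $\omega+\frac12=D\in[0,1)$. Inequality (4) persists as $m$ increases. Thus $u=2\omega m/(1+m^2)$ satisfies
$$\Big|\frac{du}{dm}\Big|=\frac{2|\omega|(1-m^2)}{(1+m^2)^2}\le1,$$
and $x=(m-u)/2$, $y=(m+u)/2$ are nondecreasing.

On the curve, for $m>0$, we have $D=y/m\in[0,1]$. Using $x^3+y^3=m(m^2+3u^2)/4$ and $xy=(m^2-u^2)/4$, we obtain
$$V=V_0+\frac{xy}m=\frac13+\frac m4-\frac{m^3}{12}-\frac{\omega^2m}{1+m^2}.$$
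The last expression is also valid at $m=0$. Its derivative is
$$(1-m^2)\Big(\frac14-\frac{\omega^2}{(1+m^2)^2}\Big),$$
which is nonnegative by (4). □

**Proof of Proposition 1:** If $\psi^{\rm non}$ fails, then $|T(p,p)-k|\ge1/2$. By (3), this means $M_{p,p}\ge p\Lambda/2$. Lemmas 1 and 2 bound the probability of this event by $C^n(2\delta)^{p/2}$. Since $p\ge(n-2r-3)/2$, the first estimate follows.

Now follow the value of $V(x,y,t)$ during a run of $\psi^{\rm ada}$. It starts at $1/3$, and it does not decrease in Step 1. When $p$ changes from $i$ to $i+1$, we have $x=i/N$, and $t$ decreases by $\Lambda^{-1}\ln(R_{i+1}/R_i)$. By Lemma 3(a), $N\Lambda V$ decreases by at most $i\ln(R_{i+1}/R_i)$. Changes of $q$ are treated symmetrically. Hence the final values satisfy
$$N\Lambda V\ge\frac{N\Lambda}3-(S_{p,q}-M_{p,q}).\tag{5}$$

Let $j=\lfloor t+x\rfloor$. If $j>k$, then $t\ge k$, and Lemma 3(b) gives $NV\le Nx(t-k)\le p(t-k)$. If $j<k$, then $t\le k$ and $NV\le q(k-t)$. In either case (3) yields $N\Lambda V\le M_{p,q}$.

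By (5), failure therefore implies that
$$S_{p,q}\ge N\Lambda/3\quad\text{for some }p,q\ge1\text{ with }p+q\le N+2 .$$
This event no longer refers to the algorithm. We apply Lemma 1, Lemma 2 with $\theta=1-1/\Lambda$, and Markov's inequality to each of the at most $n^2$ pairs. The probability of failure is at most
$$n^2C^n\Lambda^ne^{-N(\Lambda-1)/3}\le\big(C\ln(1/\delta)\big)^n\delta^{N/3}.\qquad\square$$

### 4.2 Lower bounds

In this subsection $k\in\{0,\dots,r-1\}$ is fixed, and $\delta\le1$ is arbitrary. For an algorithm $\psi$, put
$$F(\sigma)=w_{k,\sigma}(\psi\ne k)+w_{k+1,\sigma}(\psi\ne k+1).$$
Let $\mathcal S$ be the set of those numbers $e^{-j}/h$, $j=0,1,\dots$, that are at least $1$.

**Proposition 2** *Every algorithm satisfies*
$$\sum_{\sigma\in\mathcal S}F(\sigma)\ge c^n\delta^{n/3}\qquad\text{and}\qquad F(1)\ge c^nh^n .$$
*Every nonadaptive algorithm satisfies $\sum_{\sigma\in\mathcal S}F(\sigma)\ge c^n\delta^{n/4}$.*

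We shall construct data that are plausible for both degrees. This requires three lemmas, and some notation for the geometry of the points.

At step $i$, form a list consisting of $z_1,\dots,z_{i-1}$ and $k+2$ copies of $0$. Order it as $\nu_1,\nu_2,\dots$ so that the distances $d_j=|z_i-\nu_j|$ are nondecreasing, breaking ties by a fixed rule. Set
$$a_i=d_{k+1},\qquad b_i=d_{k+2},\qquad P_i=d_1\cdots d_{k+1}.$$
Then $h\le a_i\le b_i\le z_i\le1$. With $\ln_+=\max\{\ln,0\}$, define for $\rho>0$
$$J_i(\rho)=\frac12\Big(\ln_+\frac\rho{a_i}+\ln_+\frac\rho{b_i}\Big),\qquad J'_i(\rho)=\frac12\Big(\ln_+\frac{a_i}\rho+\ln_+\frac{b_i}\rho\Big).$$
These satisfy
$$J_i(\rho)-J'_i(\rho)=\ln\frac{\rho}{\sqrt{a_ib_i}}.\tag{6}$$

**Lemma 4** *We have $s_{k,i}\le P_i/\sqrt{a_i}$ and $s_{k+1,i}\le P_i\sqrt{b_i}$.*

**Proof:** Let $l\in\{k,k+1\}$. Interpolate $W_l$ at $\nu_1,\dots,\nu_{l+1}$ by a polynomial of degree at most $l$, in the Hermite sense if $0$ is repeated. All derivatives of $W_l$ up to order $l$ vanish at $0$, so this polynomial depends only on $W_l(z_1),\dots,W_l(z_{i-1})$. The absolute error at $z_i$ is $d_1\cdots d_{l+1}$ times the absolute value of the divided difference
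$$W_l[z_i,\nu_1,\dots,\nu_{l+1}]=\frac1{(l+1)!}\int\beta(s)\,dB(s).$$
Here $\beta$ is the B-spline with these knots, normalized to have integral one. Its knots span an interval of length at least $d_{l+1}$, so $0\le\beta\le(l+1)/d_{l+1}$; see [9, Ch. 4]. The variance of the divided difference is therefore at most $1/d_{l+1}$. It follows that $s_{l,i}\le d_1\cdots d_{l+1}/\sqrt{d_{l+1}}$. □

**Lemma 5** *Let $\sigma,\sigma'>0$ and $\rho=\sigma/\sigma'$. There is a smooth function $g$ that vanishes near $0$ and at $z_1,\dots,z_{i-1}$, and satisfies*
$$\frac{\|g\|_k^2}{\sigma^2}+\frac{\|g\|_{k+1}^2}{\sigma'^2}=1,\qquad
|g(z_i)|\ge c\,\max\Big\{\sigma s_{k,i}\,e^{-J_i(\rho)},\ \sigma's_{k+1,i}\,e^{-J'_i(\rho)}\Big\}.$$

**Proof:** Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. Let $\ell$ be the point of $[a_i,b_i]$ nearest to $\rho$, and put
$$g_0(z)=\chi\Big(\frac{z-z_i}\ell\Big)\prod_{j=1}^{k+1}\frac{z-\nu_j}{z_i-\nu_j}.$$
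Then $g_0(z_i)=1$, and $g_0$ vanishes at $\nu_1,\dots,\nu_{k+1}$. The origin and all remaining earlier points are at distance at least $b_i\ge\ell$ from $z_i$. They lie outside the support of $g_0$.

In the variable $(z-z_i)/\ell$, the function $g_0$ is $\pm\ell^{k+1}/P_i$ times the product of $\chi$ and a monic polynomial of degree $k+1$ with zeros in $[-1,1]$. Consequently,
$$\|g_0\|_k^2+\rho^2\|g_0\|_{k+1}^2\le\frac C{P_i^2}\Big(\ell+\frac{\rho^2}\ell\Big).$$
In the three cases $\rho\le a_i$, $a_i\le\rho\le b_i$ and $\rho\ge b_i$, the sum in parentheses is at most $2a_i$, $2\rho$ and $2\rho^2/b_i$, respectively. In each case this bound equals $2a_ie^{2J_i(\rho)}$.

Let $g$ be the positive multiple of $g_0$ with the required norm. Then
$$g(z_i)\ge c\,\sigma\frac{P_i}{\sqrt{a_i}}\,e^{-J_i(\rho)}=c\,\sigma'P_i\sqrt{b_i}\,e^{-J'_i(\rho)},$$
where the equality is (6). Lemma 4 completes the proof. □

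The next lemma lets us revise the two amplitudes while the algorithm runs, provided that we only increase them.

**Lemma 6** *Let $\sigma_1\le\dots\le\sigma_n$ and $\sigma'_1\le\dots\le\sigma'_n$ be positive, where $\sigma_i$ and $\sigma'_i$ are Borel functions of the first $i-1$ data. Put $\rho_i=\sigma_i/\sigma'_i$. Let $K$ be a number and $\mathcal A$ a finite set such that, for all data,*
$$\sum_{i=1}^n\Big(\ln\frac{\sigma_n}{\sigma_i}+J_i(\rho_i)\Big)\le K,\qquad\sum_{i=1}^n\Big(\ln\frac{\sigma'_n}{\sigma'_i}+J'_i(\rho_i)\Big)\le K,\tag{7}$$
*and $\mathcal A$ meets both $[\sigma_n,e\sigma_n]$ and $[\sigma'_n,e\sigma'_n]$. Then $\sum_{\sigma\in\mathcal A}F(\sigma)\ge c^ne^{-K}$.*

**Proof:** Let $|\cdot|_i$ be the Hilbert norm given by
$$|g|_i^2=\|g\|_k^2/\sigma_i^2+\|g\|_{k+1}^2/\sigma_i'^2 .$$
These norms are nonincreasing in $i$.

We generate random data recursively, starting from $f_0=0$. Once $v_1,\dots,v_{i-1}$ are known, so are $z_i,\sigma_i,\sigma'_i$. Take the corresponding function $g_i$ from Lemma 5. Change its sign, if necessary, so that its inner product with $f_{i-1}$ for the norm $|\cdot|_i$ is nonpositive. Put
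$$f_i=f_{i-1}+\xi_ig_i,\qquad v_i=f_i(z_i),$$
where the $\xi_i$ are independent and uniform on $[0,1]$.

Each $g_i$ vanishes at the earlier points, so $f_n(z_i)=v_i$ for all $i$. Moreover,
$$|f_i|_i^2\le|f_{i-1}|_i^2+1\le|f_{i-1}|_{i-1}^2+1\quad(i\ge2),\qquad |f_1|_1^2\le1 .$$
Hence $|f_n|_n^2\le n$. In particular, $Q_k(v)\le n\sigma_n^2$ and $Q_{k+1}(v)\le n\sigma_n'^2$.

The variables $\xi_1,\dots,\xi_{i-1}$ are determined by $v_1,\dots,v_{i-1}$. Given these, $v_i$ is uniform on an interval of length $|g_i(z_i)|$. Thus $v$ has a density $\varphi^*$ that equals $\prod_i|g_i(z_i)|^{-1}$ on the set of attainable data and vanishes elsewhere. For attainable $v$ and $\sigma\in[\sigma_n,e\sigma_n]$, formula (1), Lemma 5 and (7) give
$$\frac{\varphi_{k,\sigma}(v)}{\varphi^*(v)}\ge e^{-n/2}\prod_{i=1}^n\frac{|g_i(z_i)|}{\sqrt{2\pi}\,e\,\sigma_ns_{k,i}}\ge c^ne^{-K}.$$
The same argument applies to $k+1$ and $\sigma'_n$. Therefore, for all $v$,
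$$\sum_{\sigma\in\mathcal A}\varphi_{l,\sigma}(v)\ge c^ne^{-K}\varphi^*(v),\qquad l=k,\,k+1.$$
Integrate this inequality over $\{\psi\ne l\}$ and add the two results. The two sets cover $\mathbb R^n$, which proves the lemma. □

**Proof of Proposition 2:** First take $\sigma_i=\sigma'_i=1$ and $\mathcal A=\{1\}$. Then $J_i(1)\le\ln(1/h)$ and $J'_i(1)=0$. Lemma 6 gives $F(1)\ge c^nh^n$.

For the other two bounds we use $\mathcal A=\mathcal S$. This is permitted whenever $\sigma_n,\sigma'_n\in[1,1/h]$. Put $L=\ln(1/\delta)$. For $d\ge h$, define $\lambda(d)\in[0,1]$ by
$$he^{\lambda(d)L}=\min\{d,1/n\},$$
with $\lambda(d)=0$ if $L=0$. Set
$$\mu_i=\tfrac12\big(\lambda(a_i)+\lambda(b_i)\big).$$
One may think of $z_i$ as a coarse point with weight $\mu_i$ and a fine point with weight $1-\mu_i$.

For $t,\lambda\in[0,1]$ we have $(t-\lambda)_+\le t(1-\lambda)$ and $(\lambda-t)_+\le\lambda(1-t)$. Hence, for $\rho=he^{tL}$ with $t\in[0,1]$,
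$$J_i(\rho)\le Lt(1-\mu_i),\qquad J'_i(\rho)\le L(1-t)\mu_i+\ln_+(nb_i).\tag{8}$$

The last term in (8) has a small sum. For $0<\eta\le1$, partition $[0,1]$ into at most $2/\eta$ intervals of length at most $\eta$. Each of them contains at most $k+2$ points $z_i$ with $b_i>\eta$. Thus
$$\sum_{i=1}^n\ln_+(nb_i)=\int_{1/n}^1\#\{i:b_i>\eta\}\,\frac{d\eta}\eta\le2(k+2)n.\tag{9}$$

*Nonadaptive points.* Here all the $\mu_i$ are known in advance. Put
$$t=\frac1n\sum_{i=1}^n\mu_i,\qquad\sigma_i=1,\qquad\sigma'_i=\frac{e^{-tL}}h .$$
Both amplitudes lie in $[1,1/h]$, and $\rho_i=he^{tL}$. By (8) and (9), both sums in (7) are at most $nLt(1-t)+Cn\le nL/4+Cn$. Lemma 6 gives the bound $c^n\delta^{n/4}$.

*Adaptive points.* Put
$$x_i=\frac1n\sum_{j\le i}(1-\mu_j),\qquad y_i=\frac1n\sum_{j\le i}\mu_j,\qquad
\sigma_i=e^{Ly_i^2/2},\qquad\sigma'_i=\frac{e^{L(x_i^2-1)/2}}h .$$
These amplitudes are nondecreasing in $i$, depend only on $z_1,\dots,z_i$, and lie in $[1,1/h]$. Their ratio is
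$$\rho_i=he^{L\tau(x_i,y_i)},$$
where $\tau$ is the function used by the adaptive algorithm. Note that $\tau(x_i,y_i)\in[0,1]$.

Write $x=x_n$ and $y=y_n$, so that $x+y=1$. By (8), the first sum in (7) is at most $L$ times
$$\sum_{i=1}^n\Big(\frac{y^2-y_i^2}2+(1-\mu_i)\frac{1+y_i^2-x_i^2}2\Big)
=\frac n2(y^2+x)-\frac12\sum_{i=1}^n\big((1-\mu_i)x_i^2+\mu_iy_i^2\big).$$
Since $1-\mu_i=n(x_i-x_{i-1})$ and $\mu_i=n(y_i-y_{i-1})$, comparison with integrals shows that the last sum is at least $n(x^3+y^3)/3=n(\frac13-xy)$. The displayed expression is therefore at most
$$\frac n2\Big(y^2+x+xy-\frac13\Big)=\frac n3 .$$
Interchanging $x$ with $y$ and $\mu_i$ with $1-\mu_i$, and using (9), we bound the second sum in (7) by $nL/3+Cn$. Lemma 6 gives the bound $c^n\delta^{n/3}$. □

### 4.3 Main result

The set $\mathcal S$ lies in $[1,1/h]$ and has at most $1+\ln(1/h)\le n/\delta$ elements. It does not depend on the algorithm. Hence Proposition 2 remains true for randomized algorithms, by averaging over the random seed. Dividing by $2|\mathcal S|$ and combining with Proposition 1, we obtain the following theorem.

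**Theorem 1** *Let $r\ge1$. There are constants $c,C>0$, depending only on $r$, such that for all $n\ge2r+5$ and $\delta=nh\le1/6$,*
$$c^n\delta^{n/4+1}\le E^{\rm non}(n,h)\le C^n\delta^{(n-2r-3)/4},$$
$$c^n\delta^{n/3+1}\le E^{\rm ada}(n,h)\le\big(C\ln(1/\delta)\big)^n\delta^{(n-2r-4)/3}.$$
*In particular, if $n\to\infty$ and $nh\to0$, at any relative rates, then*
$$\frac{\ln E^{\rm non}(n,h)}{n\ln(nh)}\to\frac14,\qquad\frac{\ln E^{\rm ada}(n,h)}{n\ln(nh)}\to\frac13 .$$
*The lower bounds hold for all $n\ge1$ and $\delta\le1$, and also for randomized algorithms. They remain valid if the degree is known to be one of two given consecutive integers and the amplitude is known to lie in $[1,1/h]$.*

Suppose that $nh$ is bounded away from zero, as it is for the equally spaced points of [4] on a fixed interval. Then Theorem 1 shows that the error $E(\psi)$ of any algorithm decays at most exponentially. By Remark 1, the same is true of every scale invariant algorithm under the original measure of [4], if two consecutive weights are positive.

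For comparison, we record what the same lemmas give when the amplitude is known.

**Theorem 2** *Let $r\ge1$, $n\ge r+2$ and $nh\le1$. Then*
$$c^nh^n\le E^{\rm known}(n,h)\le\big(C\ln(1/h)\big)^{n/2}h^{\,n-r-1}.$$
*The upper bound is achieved with the points $h,2h,\dots,nh$.*

**Proof:** The lower bound is contained in Proposition 2. For the upper bound, put $p=n-r-1$ and $b^2=4\Gamma n\ln(1/h)$. Return the integer $j$ for which
$$bh^{j+3/2}<U_p\le bh^{j+1/2},$$
replaced if necessary by the nearest element of $\{0,\dots,r\}$. Since $U_p=h^{k+1/2}R_p$, failure requires $R_p>b$ or $R_p\le bh$.

By Lemma 1 and Markov's inequality, the first event has probability at most $C^pe^{-b^2/(4\Gamma)}=C^ph^n$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. By Lemma 1, the second event therefore has probability at most
$$\big(Cb^2h^2/p\big)^{p/2}\le\big(C\ln(1/h)\big)^{n/2}h^p .\qquad\square$$

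As an example, let $h=n^{-\gamma}$ with $\gamma>1$. The minimal probability of failure is then $n^{-(\beta+o(1))n}$. Here $\beta=\gamma$ if the amplitude is known. If it is unknown, then $\beta=(\gamma-1)/3$ with adaption and $\beta=(\gamma-1)/4$ without it.
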